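# Optimality Tracking in Real-Time Economic NMPC without Second-Order Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The parametric augmented Lagrangian scheme of Hours, Shukla and Jones performs $M$ trust region iterations and one dual update per time step. Its tracking error was shown to contract for polynomial data and strongly regular critical points. In this paper, both hypotheses are removed. We consider $C^2$ data and a compact continuous branch of critical points with linearly independent active constraints. For a suitable tuning, the error is locally input-to-state stable if and only if the branch is locally minimising and separated from other critical points, uniformly in the state. It contracts linearly if and only if, in addition, a Lipschitz error bound holds. Between these cases, a growth order $a$ and a Łojasiewicz exponent $\theta$ give an asymptotic error $O(h^{1/(2a\theta-1)})$ for state increments of size $h$. This exponent is attained by a family of examples. The tuning requires $M$ above a threshold independent of the penalty, a penalty at least proportional to $M$, and regularised steps, with strong damping in the last iterations.**

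## I. INTRODUCTION

A real-time Nonlinear Model Predictive Control (NMPC) scheme spends a fixed amount of work on each sample and relies on warm-starting to follow a moving solution. The usual justification is a contraction inequality for the tracking error, derived from strong regularity or from a local convergence rate of Newton's method [3]–[6]. In Economic NMPC (ENMPC), the cost is not designed to provide curvature. The reduced hessian may be singular, minimisers may form a continuum, and the solution need not be Lipschitz continuous in the state.

Hours, Shukla and Jones [1], building on [2] and [4], proposed an ENMPC scheme made of $M$ trust region iterations on an augmented Lagrangian with penalty $\varrho$, followed by one dual update. For polynomial data and strongly regular critical points, their Theorem 4.2 gives
$$\epsilon_{k+1}\le\beta_w\epsilon_k+\beta_s\|x_{k+1}-x_k\|,$$
where $\epsilon_k$ is the tracking error and $x_k$ the state. Their coefficient $\beta_w$ is below one only when the number of successful iterations is at least of order $\varrho^{\,d(3d-3)^{n-1}-2}$, for degree $d$ and $n$ variables.

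Other local tracking results for nonconvex programs rest on second-order conditions [7], [8], on one-point strong convexity [9] or, without constraints, on the Polyak–Łojasiewicz inequality [10]. For a fixed program, the local theory of the method of multipliers covers non-unique multipliers under second-order sufficiency [11]. Proximal and linearised variants converge without curvature assumptions [12], [13], but these results concern other algorithms and do not address tracking.

In this paper, we determine exactly when the scheme of [1] tracks a branch of critical points. We assume $C^2$ data, the Linear Independence Constraint Qualification (LICQ) on the branch, and the tuning of Assumption 3.2. The results are local:

1. The error is stable if and only if the branch is uniformly locally minimising and separated from other critical points (Theorem 4.3).
2. It contracts linearly if and only if a Lipschitz error bound also holds (Theorem 4.5). This covers strongly regular minimisers and also non-isolated ones.
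3. Under Hölder conditions, which follow from stability for semi-algebraic problems, the error obeys an explicit power law (Theorem 4.4). A general lower bound shows that the exponent is attained (Theorem 4.6).

The required number of iterations does not depend on $\varrho$. The argument of [1] treats truncation of the inner loop as an error to be made small. This cannot work without curvature, since the augmented Lagrangian may have no local minimiser close to the solution. Here, truncation is what stabilises the scheme.

Several tools are borrowed. The Lyapunov function with a memory term comes from nonconvex Lagrangian methods [12], of which [13] is the closest. The link between stability and local minimality is known for gradient flows [14]. The relations between linear convergence, error bounds and quadratic growth follow [15], [16]. The harmonic sum in Theorem 4.1 is reminiscent of the last-iterate analysis in [17].

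Section III describes the problem and the algorithm. Section IV contains the stability analysis. Section V presents a degenerate ENMPC problem on which the bounds match.

## II. NOTATION

Norms are Euclidean unless indicated. The projection onto a box $\Omega$ is $P_\Omega$, and its normal cone at $z$ is $N_\Omega(z)$. The subvector of $v$ with indices in $I$ is $v_I$. The comparison classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [18].

The letter $c$ denotes positive constants that depend only on the numbers $\Lambda,\sigma,\nu_0$ introduced below. The letter $C$ and the symbol $O(\cdot)$ allow further dependence on the problem and the algorithm parameters, including $M$ and $\varrho$. They do not depend on the time index, the state sequence, the initial point or the choices made within Algorithm 2. A quantity is *small* if it is below a positive threshold with the same dependence as $C$.

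## III. A REAL-TIME ENMPC SCHEME

### A. Problem formulation

Multiple shooting turns the ENMPC problem with initial state $x$ into
$$P(x):\quad \underset{z\in\Omega}{\text{minimise}}\ J(z)\quad\text{s.t.}\quad G(z,x):=g(z)-Bx=0. \tag{1}$$
The vector $z=(s_0,q_0,\dots,q_{N-1},s_N)$ collects shooting nodes and inputs, $g$ stacks $s_0$ and the shooting defects, and $Bx=(x,0,\dots,0)$. We only use that $\Omega$ is a closed box, that $J$ and $g$ are $C^2$ on a neighbourhood of $\Omega$, and that $\|B\|\le1$. Let $A(z)$ be the jacobian of $g$, and set
$$L_\varrho(z,\mu,x):=J(z)+\mu^\top G(z,x)+\tfrac\varrho2\|G(z,x)\|^2 .$$
The gradient $\nabla_zL_0$ does not depend on $x$. For $w=(z,\mu)$ with $z\in\Omega$, define the residual and the slope
$$\pi(w,x):=\|z-P_\Omega(z-\nabla_zL_0(w))\|+\|G(z,x)\|,$$
$$\chi(z):=\min_\mu\operatorname{dist}\big(0,\nabla_zL_0(z,\mu)+N_\Omega(z)\big).$$
The pair $w$ is *critical* if $\pi(w,x)=0$. If $z$ is feasible and $\mu$ attains the minimum above, then $\pi(w,x)\le\chi(z)$.

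**Assumption 3.1 (Branch):** The states lie in a compact set $\mathbb X$. For each $x\in\mathbb X$, $\mathcal W(x)$ is a nonempty compact set of critical points of $P(x)$, at which LICQ holds and $J$ takes a single value $J^*(x)$. The map $\mathcal W$ is continuous in the Hausdorff metric.

The set of primal components of $\mathcal W(x)$ is denoted by $\mathcal S(x)$.

**Remark 3.1:** In multiple shooting, the jacobian of $g$ with respect to the nodes is block triangular with identity diagonal. Hence, LICQ is automatic wherever no state bound is active.

There exist $\delta,\sigma>0$ and $\Lambda\ge1$ with the following property. Take any $w^*=(z^*,\mu^*)$ on the branch, and let $I$ index the coordinates of $z^*$ at distance more than $\delta$ from their bounds. Then, for all $z\in\Omega$ and $\mu$ within $\delta$ of $z^*$ and $\mu^*$, and for all $\lambda$,
$$\|A(z)\|\le\Lambda,\qquad\|\nabla^2_{zz}L_0(z,\mu)\|\le\Lambda,\qquad\|(A(z)^\top\lambda)_I\|\ge\sigma\|\lambda\|. \tag{2}$$
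The first two bounds follow from compactness. If the third failed for $\delta=\sigma=1/j$ and all $j$, a limit of the offending points would violate LICQ.

Normal vectors at points within $\delta$ of $z^*$ vanish on $I$. Moreover, for $z,z'\in\Omega$ within $\delta$ of $z^*$, $\mu'$ within $\delta$ of $\mu^*$ and any $\mu$, (2) gives
$$\sigma\|\mu-\mu'\|\le\|\nabla_zL_0(z,\mu)_I\|+\|\nabla_zL_0(z',\mu')_I\|+\Lambda\|z-z'\|. \tag{3}$$
In particular, a multiplier attaining $\chi(z)$ satisfies
$$\sigma\|\mu-\mu^*\|\le\chi(z)+\Lambda\|z-z^*\|. \tag{4}$$
Since $N_\Omega$ has a closed graph, it follows that $\chi$ is lower semicontinuous near the branch.

### B. Algorithm description

**Algorithm 1** (Optimality tracking [1])

- *Input:* $w_k=(z_k,\mu_k)$ with $z_k\in\Omega$, and the new state $x_{k+1}$.
- *Descent phase:* Starting at $z_k$ with a radius $\Delta\ge\Delta_0>0$, apply Algorithm 2 $M$ times to $\phi:=L_\varrho(\cdot,\mu_k,x_{k+1})$. Call the result $z_{k+1}$.
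- *Dual update:* $\mu_{k+1}:=\mu_k+\varrho\,G(z_{k+1},x_{k+1})$.

**Algorithm 2** (One trust region iteration at $z$, with regularisation $r$)

The constants are $\nu_0,\eta_1\in(0,1)$ and $\nu_1>0$. The model $m$ is the second-order Taylor polynomial of $\phi$ at $z$.

- *Cauchy point:* Take the first $\alpha\in\{1/r,1/(2r),1/(4r),\dots\}$ for which $z_c:=P_\Omega(z-\alpha\nabla\phi(z))$ satisfies
$$m(z_c)\le m(z)+\nu_0\nabla\phi(z)^\top(z_c-z),\qquad\|z_c-z\|_\infty\le\nu_1\Delta. \tag{5}$$
- *Refinement:* Take any $y\in\Omega$ with
$$m(y)+\tfrac r2\|y-z_c\|^2\le m(z_c). \tag{6}$$
- *Update:* If $\phi(z)-\phi(y)\ge\eta_1(m(z)-m(y))$, the iteration is successful, $y$ is accepted and $\Delta$ is not decreased. Otherwise, $z$ is kept and $\Delta$ is reduced.

The safeguarded conjugate gradient iterations of [1] satisfy (6) wherever they are stopped. Our results hold for every refinement satisfying (6).

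**Assumption 3.2 (Tuning):** One has $M\ge M_0$ and $\varrho\ge c_0M$. Every iteration uses some $r\in[2\Lambda,\varrho]$, and the last $M_0$ iterations of each descent phase use $r=\varrho$.

The numbers $M_0\ge1$ and $c_0\ge2\Lambda$ are fixed in the proofs and depend only on $\Lambda,\sigma,\nu_0$. The constant choice $r=\varrho$ is allowed, and gives an instance of the algorithm of [1] with no modification.

## IV. STABILITY GUARANTEES

Assumptions 3.1 and 3.2 are in force throughout this section. We write
$$\epsilon_k:=\operatorname{dist}(w_k,\mathcal W(x_k)),\quad h_k:=\|x_{k+1}-x_k\|,\quad h:=\sup_kh_k,\quad G_k:=G(z_k,x_k).$$

### A. Progress of the trust region iterates

**Lemma 4.1 (One iteration):** Let $w^*\in\mathcal W(x^*)$, $\phi=L_\varrho(\cdot,\mu,x)$, $z\in\Omega$ and $\Delta\ge\Delta_0$. If $\|(z,\mu)-w^*\|+\|x-x^*\|$ is small, the iteration at $z$ is successful. With $\zeta:=-\nabla\phi(z)-(z_c-z)/\alpha\in N_\Omega(z_c)$,
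$$\|z_c-z\|+\|y-z\|\le C\,\|z-P_\Omega(z-\nabla\phi(z))\|, \tag{7}$$
$$r\|z_c-z\|^2+r\|y-z\|^2+\tfrac1\varrho\|\nabla\phi(z)+\zeta\|^2+\zeta^\top(z_c-z)\le c\,(\phi(z)-\phi(y)). \tag{8}$$
All terms on the left of (8) are nonnegative.

*Proof:* Put $d:=z_c-z$ and $\lambda:=\mu+\varrho G(z,x)$, which is close to $\mu^*$. The hessian
$$H:=\nabla^2\phi(z)=\nabla^2_{zz}L_0(z,\lambda)+\varrho A(z)^\top A(z)$$
satisfies $H\succeq-\Lambda\,\mathrm{Id}$ and $\|H\|\le2\Lambda^2\varrho$.

Every trial step size is at most one. Inspecting each coordinate gives $\|d\|\le\|z-P_\Omega(z-\nabla\phi(z))\|$. The right-hand side vanishes at $(w^*,x^*)$ and is locally Lipschitz, so it is small. Hence, the second condition in (5) holds.

By the projection property, $\zeta\in N_\Omega(z_c)$. Thus $\zeta^\top d\ge0$ and
$$-\nabla\phi(z)^\top d=\|d\|^2/\alpha+\zeta^\top d .$$
The first condition in (5) therefore holds once $\alpha\le(1-\nu_0)/(\Lambda^2\varrho)$. Consequently,
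$$(1-\nu_0)/(2\Lambda^2\varrho)\le\alpha\le1/r .$$

Next, $\nabla m(z_c)=-\zeta-d/\alpha+Hd$ and $\zeta^\top(y-z_c)\le0$. Inequality (6) yields
$$\tfrac12(r-\Lambda)\|y-z_c\|^2\le\|d/\alpha-Hd\|\,\|y-z_c\|,$$
which proves (7). By (5) and (6),
$$m(z)-m(y)\ge\nu_0\big(\|d\|^2/\alpha+\zeta^\top d\big)+\tfrac r2\|y-z_c\|^2 .$$
Since $\nabla\phi(z)+\zeta=-d/\alpha$, the bounds on $\alpha$ give (8) with $m$ in place of $\phi$ on the right.

Finally, the second derivatives are uniformly continuous near the branch, so $|\phi(y)-m(y)|=o(\|y-z\|^2)$ uniformly. As $y-z$ is small, the actual decrease is at least $\max\{\eta_1,\frac12\}$ times the predicted one. ∎

Suppose that $\epsilon_k$ and $h_k$ are small. The norm on the right of (7) is a locally Lipschitz function of $z$, and it is at most $C(\pi(w_k,x_k)+h_k)$ at $z_k$. Applying Lemma 4.1 $M$ times and then the dual update gives
$$\|w_{k+1}-w_k\|\le C\big(\pi(w_k,x_k)+h_k\big)\le C(\epsilon_k+h_k). \tag{9}$$
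The same bound holds for the distance from $z_k$ to every inner iterate and Cauchy point. By uniform continuity of $\mathcal W$, the error $\epsilon_{k+1}$ is small as well.

For $k\ge1$, let
$$D_k:=L_\varrho(z_{k-1},\mu_{k-1},x_k)-L_\varrho(z_k,\mu_{k-1},x_k)$$
be the decrease achieved by the descent phase. The next result shows that the final stationarity defect is dominated by this decrease, although the inner iterates may be far from any minimiser of $\phi$.

**Theorem 4.1 (Last iterate):** If $\epsilon_{k-1}$ and $h_{k-1}$ are small, one of the Cauchy points $y_k$ of the descent phase has a normal vector $\zeta_k\in N_\Omega(y_k)$ such that $v_k:=\nabla_zL_0(w_k)+\zeta_k$ satisfies
$$\|v_k\|^2\le\tfrac{\sigma^2}{32}\,\varrho D_k . \tag{10}$$
In addition,
$$0\le\zeta_k^\top(y_k-z_k)\le cD_k,\qquad\|y_k-z_k\|^2+\|z_k-z_{k-1}\|^2\le cMD_k . \tag{11}$$

*Proof:* Let $z^0,\dots,z^M$ be the inner iterates. Set $D^l:=\phi(z^l)-\phi(z^{l+1})$ and $\lambda^l:=\mu_{k-1}+\varrho G(z^l,x_k)$, so that $\lambda^M=\mu_k$. Let $\Sigma:=\sum_{i=1}^{M_0}1/i$. There is an index $j\in\{M-M_0,\dots,M-1\}$ with
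$$(M-j)D^j\le D_k/\Sigma ,$$
since otherwise the last $M_0$ decreases would sum to more than $D_k$.

Take for $y_k$ and $\zeta_k$ the Cauchy point and the normal vector at $z^j$. The second bound in (11) follows from (8) and the Cauchy–Schwarz inequality.

Put $e:=z^M-z^j$, $D':=\sum_{l\ge j}D^l$ and $v:=\nabla\phi(z^j)+\zeta_k$. From iteration $j$ onwards $r=\varrho$, so (8) gives
$$\|e\|^2\le c(M-j)D'/\varrho,\qquad\|v\|^2\le c\varrho D^j,\qquad\zeta_k^\top(y_k-z^j)\le cD^j .$$
Expanding the penalty term gives the identity
$$-D'=L_0(z^M,\lambda^j,x_k)-L_0(z^j,\lambda^j,x_k)+\tfrac1{2\varrho}\|\lambda^M-\lambda^j\|^2 .$$
We have $\nabla_zL_0(z^j,\lambda^j)=v-\zeta_k$. Taylor's inequality then yields
$$\tfrac1{2\varrho}\|\lambda^M-\lambda^j\|^2+\zeta_k^\top(y_k-z^M)\le-D'+\|v\|\|e\|+\tfrac\Lambda2\|e\|^2+cD^j .$$
Young's inequality gives $\|v\|\|e\|\le D'/2+c(M-j)D^j$. For $c_0$ large, $\Lambda\|e\|^2\le D'$. Hence, the left-hand side is at most $cD_k/\Sigma$. Both of its terms are nonnegative, which proves the first bound in (11).

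Finally,
$$\|v_k\|\le\|v\|+\Lambda\|e\|+\Lambda\|\lambda^M-\lambda^j\| .$$
Since $\varrho\ge M_0\ge\Sigma$, we have $\|e\|^2\le cD_k\le c\varrho D_k/\Sigma$. Therefore $\|v_k\|^2\le c\varrho D_k/\Sigma$, with $c$ independent of $M_0$. Fixing $M_0$ so that $c/\Sigma\le\sigma^2/32$ gives (10). ∎

### B. Local primal-dual contraction

Define
$$V_k:=L_\varrho(w_k,x_k)+\tfrac12D_k-J^*(x_k),\qquad d_k:=(D_k+D_{k+1})^{1/2}.$$

**Lemma 4.2 (Descent through the dual update):** If $k\ge1$ and $\epsilon_{k-1},h_{k-1},h_k$ are small, then
$$\|w_{k+1}-w_k\|+\|G_{k+1}\|\le Cd_k, \tag{12}$$
$$L_\varrho(w_{k+1},x_{k+1})+\tfrac12D_{k+1}\le L_\varrho(w_k,x_{k+1})+\tfrac12D_k-\tfrac14d_k^2 . \tag{13}$$
The same holds for $k=0$ if $\epsilon_0,h_0$ are small and $D_0$ is any number satisfying (10) for some $\zeta_0\in N_\Omega(z_0)$.

*Proof:* By (9), all points involved are close to one point of the branch. The normal vectors vanish on its index set $I$. From (3), (10) and (11),
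$$\tfrac1\varrho\|\mu_{k+1}-\mu_k\|^2\le\tfrac3{32}(D_k+D_{k+1})+\tfrac{cM}\varrho D_{k+1}\le\tfrac14d_k^2$$
for $c_0$ large. Together with (11) and $\varrho G_{k+1}=\mu_{k+1}-\mu_k$, this gives (12). Inequality (13) follows from
$$L_\varrho(w_{k+1},x_{k+1})=L_\varrho(w_k,x_{k+1})-D_{k+1}+\tfrac1\varrho\|\mu_{k+1}-\mu_k\|^2 .\qquad∎$$

**Lemma 4.3 (Restoration):** Let $w^*\in\mathcal W(x^*)$ and $z\in\Omega$, with $\|z-z^*\|+\|x-x^*\|$ small. There is a feasible point $\hat z$ of $P(x)$ that differs from $z$ only on $I$ and satisfies $\|\hat z-z\|\le\frac2\sigma\|G(z,x)\|$.

*Proof:* Apply Newton corrections to the coordinates in $I$, using the pseudo-inverse of the corresponding columns of $A(z)$ throughout. This pseudo-inverse has norm at most $1/\sigma$. While the jacobian stays within $\sigma/2$ of $A(z)$, each correction at least halves $\|G\|$. The total displacement is at most $2\|G(z,x)\|/\sigma$, which is small. Hence, the jacobian condition persists and the iterates remain in $\Omega$. ∎

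The following two conditions replace strong regularity.

**Condition (A):** There is $\delta_1>0$ such that, for all $x\in\mathbb X$, every feasible point $z$ of $P(x)$ with $0<\operatorname{dist}(z,\mathcal S(x))\le\delta_1$ satisfies $J(z)\ge J^*(x)$ and $\chi(z)>0$.

**Condition (B):** Condition (A) holds, and $\operatorname{dist}(z,\mathcal S(x))\le\kappa\chi(z)$ at these points, for some constant $\kappa>0$.

Assume (A), and replace $\delta_1$ by $\frac12\min\{\delta,\delta_1\}$. Then $J(z)>J^*(x)$ at the points in question, because equality would make $z$ a local minimiser and hence critical. The set
$$\mathcal N:=\{(z,x):x\in\mathbb X,\ z\text{ feasible for }P(x),\ \operatorname{dist}(z,\mathcal S(x))\le\delta_1\}$$
is compact, $J^*$ is continuous and $\chi$ is lower semicontinuous. Therefore, there are $\omega_g,\omega_s\in\mathcal K_\infty$ such that, on $\mathcal N$,
$$\operatorname{dist}(z,\mathcal S(x))\le\omega_g(J(z)-J^*(x)),\qquad J(z)-J^*(x)\le\omega_s(\chi(z)). \tag{14}$$

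We also need a bound on the variation of $J^*$. Let $(z',\mu')\in\mathcal W(x')$, with $\|x'-x\|$ small, and restore $z'$ to a feasible point $\hat z'$ of $P(x)$. By continuity of $\mathcal W$, $(\hat z',x)\in\mathcal N$. Thus $J^*(x)\le J(\hat z')=L_0(\hat z',\mu',x)$. As $\nabla_zL_0(z',\mu')$ vanishes on the coordinates that moved,
$$J^*(x)-J^*(x')\le\mu'^\top B(x'-x)+C\|x'-x\|^2 . \tag{15}$$

**Theorem 4.2 (Primal-dual contraction):** Assume (A). If $k\ge1$ and $\epsilon_{k-1},h_{k-1},h_k$ are small, then $V_k\ge0$ and
$$\epsilon_k\le C\big(\omega_g(V_k)+\sqrt{V_k}\big), \tag{16}$$
$$V_{k+1}\le\omega_s(Cd_k)+Cd_k^2, \tag{17}$$
$$V_{k+1}\le V_k-\tfrac18d_k^2+C(\epsilon_{k+1}+h_k)h_k . \tag{18}$$

*Proof:* By (9) and the continuity of $\mathcal W$, all restored points below belong to $\mathcal N$, when paired with the relevant state.

*Proof of (16).* Restore $z_k$ to a feasible point $\hat z$ of $P(x_k)$. Since $\zeta_k$ vanishes on $I$,
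$$\begin{aligned}J(\hat z)=L_0(\hat z,\mu_k,x_k)&\le L_0(w_k,x_k)+\tfrac2\sigma\|v_k\|\|G_k\|+\tfrac{2\Lambda}{\sigma^2}\|G_k\|^2\\&\le L_0(w_k,x_k)+\tfrac14D_k+\tfrac\varrho4\|G_k\|^2 .\end{aligned}$$
The last step uses Young's inequality, (10) and $c_0\ge16\Lambda/\sigma^2$. Hence,
$$V_k\ge\big(J(\hat z)-J^*(x_k)\big)+\tfrac14D_k+\tfrac\varrho4\|G_k\|^2,$$
and all three terms are nonnegative. By (14),
$$\operatorname{dist}(z_k,\mathcal S(x_k))\le\omega_g(V_k)+C\sqrt{V_k}.$$
Apply (3) to $w_k$ and to the point of $\mathcal W(x_k)$ whose primal component is nearest to $z_k$. As $\|v_k\|\le C\sqrt{V_k}$, this gives (16).

*Proof of (17).* Restore $y_{k+1}$ to a feasible point $\hat y$ of $P(x_{k+1})$. By (11) and (12), $\|\hat y-z_{k+1}\|\le Cd_k$. Active coordinates are unchanged, so $\zeta_{k+1}\in N_\Omega(\hat y)$, and therefore $\chi(\hat y)\le Cd_k$. Also,
$$\zeta_{k+1}^\top(\hat y-z_{k+1})=\zeta_{k+1}^\top(y_{k+1}-z_{k+1})\le cD_{k+1}.$$
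It follows that
$$\begin{aligned}J(\hat y)&\ge L_0(w_{k+1},x_{k+1})+(v_{k+1}-\zeta_{k+1})^\top(\hat y-z_{k+1})-Cd_k^2\\&\ge L_0(w_{k+1},x_{k+1})-Cd_k^2 .\end{aligned}$$
Thus $V_{k+1}\le J(\hat y)-J^*(x_{k+1})+Cd_k^2$, and (14) gives (17).

*Proof of (18).* Let $b:=B(x_{k+1}-x_k)$, and let $(z',\mu')\in\mathcal W(x_{k+1})$ be nearest to $w_{k+1}$. We have
$$L_\varrho(w_k,x_{k+1})-L_\varrho(w_k,x_k)=-(\mu_k+\varrho G_k)^\top b+\tfrac\varrho2\|b\|^2 .$$
Combining this with (13) and (15),
$$V_{k+1}\le V_k-\tfrac14d_k^2+(\mu'-\mu_k-\varrho G_k)^\top b+Ch_k^2 .$$
By (12), $\|\mu'-\mu_k\|\le\epsilon_{k+1}+Cd_k$ and $\|G_k\|\le Cd_k+h_k$. Young's inequality absorbs the term $Cd_kh_k$. ∎

### C. Stability of the error sequence

The error is called *stable* if there are $\beta\in\mathcal{KL}$ and $\Gamma\in\mathcal K$ such that, whenever $\epsilon_0$ and $h$ are small,
$$\epsilon_k\le\beta(\epsilon_0,k)+\Gamma(h)\qquad\text{for all }k\ge0 .$$
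This is local input-to-state stability [18]. It implies that the iterates remain in any prescribed tube around the branch if $\epsilon_0$ and $h$ are small enough, which is the conclusion of Corollary 4.1 in [1].

**Theorem 4.3 (Error stability):** Under Assumptions 3.1 and 3.2, the error is stable if and only if (A) holds.

*Proof:* *Sufficiency.* By (16) and (17), there are $\omega_1,\omega_2\in\mathcal K_\infty$ with $\epsilon_k\le\omega_1(V_k)$ and $2\omega_2(V_{k+1})\le d_k^2/8$. As long as Theorem 4.2 applies, (18) gives
$$V_{k+1}+2\omega_2(V_{k+1})\le V_k+Ch .$$
Let $F:=(\mathrm{id}+\omega_2)^{-1}$. Distinguishing whether $\omega_2(V_{k+1})\le Ch$ or not,
$$V_{k+1}\le\max\{F(V_k),\ \omega_2^{-1}(Ch)\}.$$
From (9) and (15), $V_1\le C(\epsilon_0+h)$. Since $F(t)\le t$, induction shows that $V_k$ and $\epsilon_k$ stay small, so that Theorem 4.2 applies at every step. It also gives
$$V_k\le\max\{F^{k-1}(2C\epsilon_0),\ 2Ch,\ \omega_2^{-1}(Ch)\}.$$
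The iterates $F^k(t)$ decrease to zero. Applying $\omega_1$ proves stability.

*Necessity.* Keep the state constant and equal to $x$. Let $z$ be feasible and close to some $z^*$ with $(z^*,\mu^*)\in\mathcal W(x)$. All estimates below are uniform in $x$.

If $\chi(z)=0$, its multiplier is close to $\mu^*$ by (4), and the pair is a fixed point by (9). Stability forces $z\in\mathcal S(x)$.

To prove $J(z)\ge J^*(x)$, let $z_0$ minimise $J+2\Lambda\|\cdot-z\|^2$ over the feasible points within $\delta$ of $z^*$. Criticality of $(z^*,\mu^*)$ and (2) give
$$J(z_0)=L_0(z_0,\mu^*,x)\ge J^*(x)-\tfrac\Lambda2\|z_0-z^*\|^2 .$$
Comparing $z_0$ with $z$, we obtain
$$\Lambda\|z_0-z\|^2\le J(z)-J^*(x)+\Lambda\|z-z^*\|^2,$$
which is small. Hence, $z_0$ lies in the open ball of radius $\delta$ around $z^*$. By LICQ, there are $\mu_0$ and $\zeta_0\in N_\Omega(z_0)$ with
$$\nabla_zL_0(z_0,\mu_0)+\zeta_0=-4\Lambda(z_0-z).$$
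By (3), $\mu_0$ is close to $\mu^*$.

Run the scheme from $w_0=(z_0,\mu_0)$. Inequality (10) holds at $k=0$ with $D_0:=512\Lambda^2\|z_0-z\|^2/(\sigma^2\varrho)$. For $c_0\ge128\Lambda/\sigma^2$,
$$L_\varrho(w_0,x)+\tfrac12D_0\le J(z_0)+2\Lambda\|z_0-z\|^2\le J(z).$$
Stability keeps the run close to the branch, so (13) gives $L_\varrho(w_k,x)\le J(z)$ for all $k$. Since $\epsilon_k\to0$, the left-hand side tends to $J^*(x)$. ∎

**Theorem 4.4 (Hölder tracking):** Assume (A). Suppose that, for some $a\ge2$, $\theta\ge\frac12$ and $\kappa>0$, the following inequalities hold on $\mathcal N$:
$$\operatorname{dist}(z,\mathcal S(x))^a\le\kappa\,(J(z)-J^*(x)),\qquad(J(z)-J^*(x))^\theta\le\kappa\,\chi(z). \tag{19}$$
Then there is $\tau>0$ such that, for small $\epsilon_0,h$ and all $k\ge1$,
$$\epsilon_k\le CV_k^{1/a},\qquad V_{k+1}+2\tau V_{k+1}^{2\theta}\le V_k+Ch_k^{2a\theta/(2a\theta-1)} . \tag{20}$$
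Consequently,
$$\limsup_{k\to\infty}\epsilon_k\le Ch^{1/(2a\theta-1)} .$$
If $\theta>\frac12$, one also has $\epsilon_k\le C\big(k^{-1/(a(2\theta-1))}+h^{1/(2a\theta-1)}\big)$.

If $J$, $g$ and $\mathbb X$ are semi-algebraic, then (A) implies (19) for some $a,\theta,\kappa$.

*Proof:* By Theorem 4.3, Theorem 4.2 applies at all times, and $V_k$ and $d_k$ are bounded. With (19), inequalities (16) and (17) become $\epsilon_k\le CV_k^{1/a}$ and $V_{k+1}^{2\theta}\le Cd_k^2$. Thus (18) gives, for some $\tau>0$,
$$V_{k+1}+3\tau V_{k+1}^{2\theta}\le V_k+CV_{k+1}^{1/a}h_k+Ch_k^2 .$$
Apply Young's inequality with exponent $2a\theta\ge2$. Its conjugate exponent is at most two, so the term $h_k^2$ is absorbed and (20) follows.

Let $F$ be the inverse of $t\mapsto t+\tau t^{2\theta}$. As in the previous proof,
$$V_k\le\max\{F^{k-1}(V_1),\ Ch^{a/(2a\theta-1)}\},$$
which gives the asymptotic bound. If $\theta>\frac12$ and $t>0$ is bounded, then $F(t)^{1-2\theta}-t^{1-2\theta}\ge1/C$. Hence $F^{k-1}(V_1)\le Ck^{-1/(2\theta-1)}$.

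Now let the data be semi-algebraic. By (A) and uniqueness of multipliers, the graph of $\mathcal W$ is open and closed in the semi-algebraic set of critical pairs $(w,x)$ with $x\in\mathbb X$. It is a union of connected components of that set, and is therefore semi-algebraic.

We use Łojasiewicz's inequality [19, Cor. 2.6.7]: if $f_1,f_2$ are continuous semi-algebraic functions on a compact semi-algebraic set and $f_2^{-1}(0)\subseteq f_1^{-1}(0)$, then $|f_1|^j\le C|f_2|$ for some integer $j\ge1$. Applied on $\mathcal N$ to the distance and $J-J^*$, it gives the first inequality in (19).

By (4), multipliers attaining $\chi(z)\le1$ lie in a fixed closed ball. Apply Łojasiewicz's inequality to $J-J^*$ and $\pi$ on the product of $\mathcal N$ with this ball. This gives the second inequality when $\chi(z)\le1$, and the remaining case follows from boundedness of $J-J^*$. The exponents may be increased to satisfy $a\ge2$ and $\theta\ge\frac12$. ∎

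The error is called *linearly contractive* if, for some $\beta_w\in(0,1)$ and all small $\epsilon_0,h$,
$$\epsilon_k\le C\beta_w^k\epsilon_0+C\sum_{j=0}^{k-1}\beta_w^{k-1-j}h_j\qquad\text{for all }k\ge0. \tag{21}$$
This is the estimate obtained by iterating Theorem 4.2 of [1].

**Theorem 4.5 (Linear contraction):** Under Assumptions 3.1 and 3.2, the error is linearly contractive if and only if (B) holds. In that case, for small $\epsilon_0,h$ and all $k\ge1$,
$$\epsilon_k\le C\sqrt{V_k},\qquad\sqrt{V_{k+1}}\le\beta_w\sqrt{V_k}+\beta_sh_k, \tag{22}$$
with constants $\beta_w<1$ and $\beta_s>0$.

*Proof:* *Necessity.* Estimate (21) implies stability, hence (A). Keep the state constant, and fix $K$ with $C\beta_w^K\le\frac12$. By (9) and the local Lipschitz continuity of $\pi$, we have $\|w_K-w_0\|\le C\pi(w_0,x)$. Therefore
$$\epsilon_0\le\tfrac12\epsilon_0+C\pi(w_0,x).$$
Let $z$ be feasible and near $\mathcal S(x)$. If $\chi(z)$ is small, start from $z$ and a multiplier attaining $\chi(z)$. This start is admissible by (4), and gives $\operatorname{dist}(z,\mathcal S(x))\le C\chi(z)$. If $\chi(z)$ is not small, the same bound holds after increasing $C$.

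*Sufficiency, step 1: (19) holds with $a=2$ and $\theta=\frac12$, after reducing $\delta_1$.* Let $z$ be feasible, let $z^*\in\mathcal S(x)$ be nearest to $z$, and put $t:=\|z-z^*\|>0$.

Minimise $J+\|\cdot-z\|^2/(2\kappa)$ over the feasible points within $t/2$ of $z$, and call a minimiser $z'$. If $\|z'-z\|<t/2$, the optimality conditions give $\kappa\chi(z')<t/2$, whereas $\operatorname{dist}(z',\mathcal S(x))>t/2$. This contradicts (B). Hence,
$$J(z)\ge J(z')+t^2/(8\kappa)\ge J^*(x)+t^2/(8\kappa).$$

If $\chi(z)$ is small, expand $L_0(\cdot,\mu,x)$ at $z$, with $\mu$ attaining $\chi(z)$. By (4), (2) and (B),
$$J(z)-J^*(x)\le\chi(z)\,t+\tfrac\Lambda2t^2\le C\chi(z)^2 .$$
Otherwise, the bound follows from boundedness of $J-J^*$. Taking square roots in (20) now gives (22).

*Step 2: the branch is locally Lipschitz.* Restore $z^*\in\mathcal S(x)$ to a feasible point $\hat z$ for a nearby state $x'$. The multiplier and normal vector of $z^*$ show that $\chi(\hat z)\le C\|x'-x\|$. By (B) and (3),
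$$\operatorname{dist}(w^*,\mathcal W(x'))\le C\|x'-x\| .$$
Together with (9), this gives $\epsilon_1\le C(\epsilon_0+h_0)$.

*Step 3: $V_2\le C\eta^2$, where $\eta:=\epsilon_0+h_0+h_1$.* Let $w^*\in\mathcal W(x_0)$ be nearest to $w_0$. Put $\zeta^*:=-\nabla_zL_0(w^*)$ and $R(z):=\zeta^{*\top}(z^*-z)$, which is nonnegative on $\Omega$. During the first two time steps, all points are within $O(\eta)$ of $(w^*,x_0)$. At such points,
$$L_\varrho(z,\mu,x)=J^*(x_0)+R(z)-\mu^{*\top}B(x-x_0)+O(\eta^2). \tag{23}$$
In every inner iteration, $\zeta=\zeta^*+O(\eta)$ and $\zeta^\top(z^*-z_c)\le0$. Thus $R(z_c)=O(\eta^2)$. Since $m(y)\le m(z_c)$ and $\nabla\phi(z)=-\zeta^*+O(\eta)$, also $R(y)=O(\eta^2)$.

Hence $R(z_1)$ and $R(z_2)$ are $O(\eta^2)$, and so is $D_2$ by (23). Let $(z',\mu')\in\mathcal W(x_2)$ be nearest to $w^*$. By (23), (15) and step 2,
$$V_2\le(\mu'-\mu^*)^\top B(x_2-x_0)+C\eta^2\le C\eta^2 .$$
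Iterating (22) from $k=2$ proves (21). ∎

**Remark 4.1:** A continuous branch of strongly regular local minimisers over $\mathbb X$ satisfies Assumption 3.1 and (B). Strong regularity gives Lipschitz dependence on canonical perturbations [20], hence the error bound. At a local minimiser, it also gives LICQ and uniform quadratic growth [21, Thm. 5.24], hence minimality on balls of uniform radius. Theorem 4.5 thus recovers the estimate of [1] for such branches, with $C^2$ data and with $M=M_0$ for all large $\varrho$.

Condition (B) is strictly weaker. It holds for
$$J=\tfrac14(q_1^2+q_2^2-1-s)^2,\qquad G=s-x,\qquad|x|\le\tfrac12,$$
where the minimisers form a circle.

The last result shows that a solution map with Hölder exponent $1/p$ cannot be tracked by the scheme with an exponent better than $1/(2p-1)$.

**Theorem 4.6 (Lower bound):** Assume (A), and fix $p>1$ and $\kappa_0>0$. Suppose that $\mathbb X$ contains a segment $[x,x']$ of small length $\ell$, and that every point of $\mathcal W(x)$ is at distance at least $\varepsilon:=\kappa_0\ell^{1/p}$ from $\mathcal W(x')$. Then there is a periodic state sequence with $x_0=x$ and $h\le C\ell^{2-1/p}$, such that every run started in $\mathcal W(x)$ satisfies
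$$\limsup_{k\to\infty}\epsilon_k\ge\varepsilon/4\ge h^{1/(2p-1)}/C .$$

*Proof:* Move the state back and forth along the segment, crossing it in $K:=\lfloor\gamma\varepsilon/\ell\rfloor$ equal steps, with $\gamma>0$ to be fixed. For small $\ell$, we have $K\ge1$ and $h=\ell/K\le C\ell^{2-1/p}$, and also $h\le\varepsilon$. By Theorem 4.3, Theorem 4.2 applies at all times.

Suppose that $\epsilon_k\le\varepsilon/4$ for all large $k$. During every late crossing, $w_k$ travels at least $\varepsilon/2$. By (12) and the Cauchy–Schwarz inequality, the sum of $d_k^2$ over that crossing is at least $\varepsilon^2/(CK)$. Summing (18), $V_k$ decreases over the crossing by at least
$$\frac{\varepsilon^2}{CK}-C\varepsilon\ell\ \ge\ \varepsilon\ell\Big(\frac1{C\gamma}-C\Big),$$
where $C$ does not depend on $\gamma$. For small $\gamma$, this is a fixed positive amount, which contradicts $V_k\ge0$. ∎

## V. ANALYTICAL EXAMPLE

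Let $a\ge4$ be even. Consider the dynamics $\dot x=u$ with stage-cost
$$l(x,u)=u^a/a+u^2/2-xu,$$
one shooting interval of unit length, no bounds, and $\mathbb X=[-1,1]$. Exact integration gives
$$J=q^a/a-s_0q,\qquad G=(s_0-x,\ s_1-s_0-q).$$
LICQ holds everywhere. The unique critical point has $q^*=x^{1/(a-1)}$ and $\mu^*=(q^*,0)$. It is not Lipschitz continuous at $x=0$, so strong regularity fails and the theorem of [1] does not apply.

On the feasible set, $\chi=|q^{a-1}-x|/\sqrt2$. Uniform convexity of $q^a$ gives $J-J^*\ge|q-q^*|^a/C$, and convexity gives $J-J^*\le|q^{a-1}-x|\,|q-q^*|$. Hence, (A) and (19) hold with growth order $a$ and $\theta=1-1/a$.

Theorem 4.4 bounds the asymptotic error by $Ch^{1/(2a-3)}$. Theorem 4.6 applies to every short segment $[0,\ell]$ with $p=a-1$, and gives the matching lower bound. The worst-case asymptotic error is therefore
$$\Theta\big(h^{1/(2a-3)}\big).$$
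For the quartic cost, it is $\Theta(h^{1/5})$.

This example also shows why the inner loop must be truncated. On directions that preserve the second constraint, the hessian of $L_\varrho$ in the variables $(s_0,q)$ is
$$\begin{pmatrix}\varrho&-1\\-1&(a-1)q^{a-2}\end{pmatrix}.$$
Whatever the multiplier, every local minimiser of $L_\varrho$ thus satisfies $|q|\ge((a-1)\varrho)^{-1/(a-2)}$. At the constant state $x=0$, solving the subproblems to local optimality leaves an error of at least this size for ever. With the same penalty, the truncated scheme converges to the solution from all nearby points, by Theorem 4.3.

## VI. CONCLUSIONS

For $C^2$ data, LICQ and the tuning of Assumption 3.2, necessary and sufficient conditions have been obtained for local stability and for linear contraction of the real-time scheme of [1]. Neither requires polynomial data or strong regularity. In the Hölder regime, the upper bound on the tracking error is attained by a family of ENMPC problems.

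The threshold $M_0$ is independent of the penalty, but the proof gives a value that is exponential in a polynomial of $\Lambda/\sigma$. No improvement of the numerical contraction factor of [1] is claimed for strongly regular problems. The guarantees concern the optimiser along any slowly varying state sequence in $\mathbb X$, and do not by themselves establish closed-loop stability of the plant.

## REFERENCES

[1] J.-H. Hours, H. Shukla and C. N. Jones, "A parametric augmented Lagrangian algorithm for real-time economic NMPC," *Proc. European Control Conference*, 2016.

[2] J.-H. Hours and C. N. Jones, "A parametric non-convex decomposition algorithm for real-time and distributed NMPC," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[3] M. Diehl, H. G. Bock and J. P. Schlöder, "A real-time iteration scheme for nonlinear optimization in optimal feedback control," *SIAM J. Control Optim.*, vol. 43, 2005.

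[4] V. M. Zavala and M. Anitescu, "Real-time nonlinear optimization as a generalized equation," *SIAM J. Control Optim.*, vol. 48, 2010.

[5] D. Liao-McPherson, M. M. Nicotra and I. Kolmanovsky, "Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction," *Automatica*, vol. 117, 2020.

[6] A. Zanelli, Q. Tran-Dinh and M. Diehl, "A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control," *Automatica*, vol. 134, 2021.

[7] Y. Tang, E. Dall'Anese, A. Bernstein and S. Low, "Running primal-dual gradient method for time-varying nonconvex problems," arXiv:1812.00613.

[8] M. Vaquero and J. Cortés, "On the regularization of primal-dual dynamics in time-dependent nonconvex optimization," arXiv:2610.19916.

[9] Y. Ding, J. Lavaei and M. Arcak, "Escaping spurious local minimum trajectories in online time-varying nonconvex optimization," arXiv:1912.00561.

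[10] T. Kamijima, N. Marumo and A. Takeda, "A simple yet highly accurate prediction-correction algorithm for time-varying optimization," arXiv:2504.05798.

[11] D. Fernández and M. V. Solodov, "Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition," *SIAM J. Optim.*, vol. 22, 2012.

[12] J. Bolte, S. Sabach and M. Teboulle, "Nonconvex Lagrangian-based optimization: Monitoring schemes and global convergence," *Math. Oper. Res.*, vol. 43, 2018.

[13] B. Liu, K. Deng, Z. Wang and Z. Wen, "A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates," arXiv:2608.19847.

[14] P.-A. Absil and K. Kurdyka, "On the stable equilibrium points of gradient systems," *Systems Control Lett.*, vol. 55, 2006.

[15] D. R. Luke, M. Teboulle and N. H. Thao, "Necessary conditions for linear convergence of iterated expansive, set-valued mappings," *Math. Program.*, vol. 180, 2020.

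[16] D. Drusvyatskiy and A. S. Lewis, "Error bounds, quadratic growth, and linear convergence of proximal methods," *Math. Oper. Res.*, vol. 43, 2018.

[17] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," *Proc. ICML*, 2013.

[18] Z.-P. Jiang and Y. Wang, "Input-to-state stability for discrete-time nonlinear systems," *Automatica*, vol. 37, 2001.

[19] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[20] S. M. Robinson, "Strongly regular generalized equations," *Math. Oper. Res.*, vol. 5, 1980.

[21] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer, 2000.
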